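# Langevin Privacy without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A draw from the Gibbs posterior is differentially private when the loss is convex and Lipschitz and the prior is strongly log-concave. This theorem of Minami et al. needs no smoothness and covers the hinge loss, but their guarantee for the Langevin sampler does need smoothness. In this paper, we ask for which step sizes the sampler inherits the privacy of a non-smooth posterior, however long it runs. With $n$ records, Lipschitz constant $L$ and inverse temperature $\beta$, the critical order is $(n\beta L)^{-2}$. Below an explicit threshold of this order, the last iterate is as private as the posterior up to a constant factor, in every dimension and at every horizon. A large multiple of this step size destroys the guarantee, already for the hinge loss in the plane. After a further factor of $\log n$, the last iterate of a convex problem can be as revealing as the whole trajectory.

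## 1 Introduction

Differential privacy limits the influence of one record on the law of a released statistic. In learning problems, the necessary randomness can come from posterior sampling. For a dataset $D=(x_1,\dots,x_n)$, a loss $\ell$ and a prior $\pi$, the *Gibbs posterior* is

$$G_\beta(\theta\mid D)\propto\exp\Big(-\beta\sum_{i=1}^n\ell(\theta,x_i)\Big)\pi(\theta).\tag{1}$$

Minami, Arai, Sato and Nakagawa [20] proved that one draw from (1) is private if the loss is convex and $L$-Lipschitz and $-\log\pi$ is $m$-strongly convex. The loss may be unbounded and non-differentiable.

Their sampler for (1) is Langevin Monte Carlo (LMC):

$$\theta_{k+1}=\theta_k-h\Big(\beta\sum_{i=1}^n g(\theta_k,x_i)-\nabla\log\pi(\theta_k)\Big)+\sqrt{2h}\,\xi_{k+1}.\tag{2}$$

Here $g(\cdot,x)$ is a subgradient of $\ell(\cdot,x)$, the $\xi_k$ are independent standard Gaussian vectors, and only $\theta_T$ is released. At this point their analysis adds the assumption that the loss is smooth [20, Proposition 13]. For the hinge loss, it therefore covers the target distribution and not the sampler.

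We ask what replaces smoothness. The answer involves two numbers,

$$\mu:=\frac{2\beta L}{\sqrt m},\qquad \kappa:=n\beta L\sqrt h .\tag{3}$$

The first is the privacy level of the exact posterior. The second compares the largest subgradient step with the noise in one coordinate. We establish the following statement.

**Claim 1.** For convex Lipschitz losses, LMC keeps the privacy level $O(\mu)$ at all times if $\kappa$ is below an explicit constant and the step is stable for the prior. This fails if $\kappa$ is allowed to grow, however slowly.

The claim is made precise by three results (see Table 1).

- (Inheritance of privacy) If $-\log\pi$ is $M$-smooth and $h((n\beta L)^2+2M)$ stays below 2, the last iterate satisfies $O(\mu^2)$-concentrated differential privacy (Theorem 6). The step size need not decrease with $d$, $T$ or the privacy parameters.
- (No gain from hiding the iterates) If $\kappa^2$ and $d$ exceed a multiple of $\log n$, the composition bound is tight for the last iterate, up to constants, for $n^2$ steps (Theorem 9).
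- (Sharpness for the hinge loss) For support vector machines in the plane, the privacy level can deteriorate by a factor of order $\kappa$, for every large fixed $\kappa$ (Theorem 10).

Table 1: The concentrated privacy parameter $\rho_T$ of the last iterate, up to constants. The exact posterior has $\rho=\mu^2/2$. Precise conditions are in the statements.

| | Convex loss | Step size | Result |
|---|---|---|---|
| [6, 11] | Smooth | Below the inverse smoothness | $\rho_T\lesssim\mu^2$ |
| Method of [8] | Lipschitz | Any $\kappa$ | $\rho_T\lesssim\mu^2+\kappa^2\log\frac{2}{hm}$ |
| Theorem 6 | Lipschitz | $\kappa^2+2hM<2$ | $\rho_T\lesssim\mu^2$ |
| Theorem 9 | Lipschitz | $\kappa^2\gtrsim\log n$ | $\sup_T\rho_T\gtrsim\kappa^2$ |
| Theorem 10 | Hinge, $d=2$ | $\kappa$ large and fixed | $\sup_T\rho_T\gtrsim\min\{\kappa^2\mu^2,1\}$ |

### 1.1 Related work

Gopi, Lee and Liu [15] sharpened the theorem of [20] to the optimal Gaussian privacy curve. See [21] for a recent treatment of exact posterior sampling.

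Privacy of the last iterate was introduced by Feldman et al. [14]. For smooth convex losses, bounds that are uniform in time were proved in [1, 6, 11]. Chien and Li [10] treat Hölder gradients.

The closest work is by Bravo, Flores-Mella and Guzmán [8], who optimize the shifting argument of [1, 14] for non-smooth losses. Their bound has an additive term that does not shrink with the influence of one record. In our notation, it reaches the level of the posterior only when $\kappa^2\log(2/(hm))\lesssim\mu^2$. We show that this term can be removed below the threshold, and that it is necessary up to the logarithm when $\kappa^2\gtrsim\log n$.

Annamalai [3] showed that hiding the iterates gives no gain for a suitably designed *non-convex* loss. Our examples are convex. Steering gradient descent with a maximum of affine functions is a familiar device in lower bounds for generalization, for example [2].

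Our upper bound combines the expansion estimate of Bassily et al. [5], coupling by change of measure [4], and reflection coupling [13, 19]. Reflecting the noise while sharing a control is due to Conforti [12]. The recurrence estimate follows Lamperti [17].

### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm, $s_+=\max\{s,0\}$ and $s_-=(-s)_+$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. The Rényi divergence is $D_\alpha(Q'\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(\mathrm dQ'/\mathrm dQ)^\alpha$. For LMC we put $\eta:=hm$, so that $\mu^2\eta=4\kappa^2/n^2$. Positive constants $c,C$ may change between occurrences and are universal unless stated otherwise.

## 2 Langevin privacy with smoothness

This section recalls the privacy notions and the available guarantees.

### 2.1 Differential privacy

Two datasets are adjacent if they differ in one record.

**Definition 2.** A randomized estimator $D\mapsto Q_D$ is $(\varepsilon,\delta)$-differentially private if $Q_D(E)\le e^\varepsilon Q_{D'}(E)+\delta$ for all adjacent $D,D'$ and all events $E$. It satisfies $\rho$-concentrated differential privacy ($\rho$-zCDP) if $D_\alpha(Q_D\|Q_{D'})\le\alpha\rho$ for all adjacent $D,D'$ and all $\alpha>1$.

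The second property implies the first with $\varepsilon=\rho+2\sqrt{\rho\log(1/\delta)}$ [9]. We denote by $\rho_T$ the smallest $\rho$ for which $\theta_T$ is $\rho$-zCDP.

### 2.2 The posterior and its sampler

**Assumption 3.**

(i) Each $\ell(\cdot,x)$ is non-negative, convex and $L$-Lipschitz on $\mathbb R^d$, and $g(\cdot,x)$ is a Borel selection of its subgradients.

(ii) $-\log\pi$ is $m$-strongly convex, and its gradient is $M$-Lipschitz.

(iii) The law of $\theta_0$ does not depend on the data.

**Theorem 4** ([20]; in this form [15, Corollary 4.3]). Under Assumption 3, the Gibbs posterior is $\mu^2/2$-zCDP.

The following bounds come from existing methods.

**Proposition 5.** Let Assumption 3 hold and $hM\le1/2$.

(a) By composition, $\rho_T\le\kappa^2T/n^2$. This bound also holds for the entire trajectory.

(b) If the losses are $M_\ell$-smooth and $h\le(n\beta M_\ell+M)^{-1}$, then $\rho_T\le C\mu^2$ [6, 11].

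(c) Without smoothness, $\rho_T\le C(\mu^2+\kappa^2\log(2/\eta))$.

Part (c) transfers the argument of [8] from projected iterations to (2). We record the calculation in Section 5.1.

## 3 Langevin privacy without smoothness

We now state the results behind Claim 1.

### 3.1 Small step sizes

**Theorem 6.** For each $q\in(0,2)$ there is a constant $C_q$ with the following property. If Assumption 3 holds and

$$h\le\frac{q}{(n\beta L)^2+2M},\tag{4}$$

then $\rho_T\le C_q\,\mu^2$ for all $T$ and all $d$.

Condition (4) has the form of the usual stability condition, with the squared Lipschitz constant of the total loss in place of its smoothness. In particular, the calibration of $\beta$ in [20] remains valid for the sampler, up to a constant.

**Corollary 7.** Let $0<\varepsilon\le\log(1/\delta)$. Under Assumption 3 and (4), $\theta_T$ is $(\varepsilon,\delta)$-differentially private for every $T$ whenever

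$$\beta\le c_q\,\frac{\varepsilon}{L}\sqrt{\frac m{\log(1/\delta)}}.$$

No closeness to the posterior in total variation is required. The proof also applies when a bounded domain takes the place of the prior, which is the setting of [1, 8].

**Corollary 8.** Delete the prior term from (2), start in a compact convex set of diameter $\Delta$, and project onto this set after each step. If Assumption 3(i) and (iii) hold and $\kappa^2\le q<2$, then $\rho_T\le C_q\beta^2L^2(\Delta^2+h)$ for all $T$.

### 3.2 Large step sizes

For larger steps, a convex loss can make the iterate store a count of its past observations.

**Theorem 9.** Let $\pi=N(0,m^{-1}I)$, $\theta_0=0$, $\mu\le1$, $\eta\le1/10$ and $n\ge2$. Suppose $\min\{d,\kappa^2\}\ge C\log n$. There are losses satisfying Assumption 3(i) and adjacent datasets $D,D'$ such that, for every $T\le n^2$, some set $E$ satisfies

$$\Pr_D(\theta_T\notin E)+\Pr_{D'}(\theta_T\in E)\le C\exp(-c\,\kappa^2T/n^2).\tag{5}$$

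Consequently $\rho_T\ge c\,\kappa^2T/n^2-C$.

This matches Proposition 5(a). At $T=n^2$ it also matches Proposition 5(c) up to the logarithm. The differing record is then identified with error probability $Ce^{-c\kappa^2}$, however private the posterior is.

### 3.3 Example: Hinge loss

Consider linear classification in the plane with features in the unit disc. Multiplying each feature by its label, a record becomes a vector $x$ with $|x|\le1$, and

$$\ell_{\mathrm H}(\theta,x)=(1-\langle x,\theta\rangle)_+ .$$

**Theorem 10.** Let $d=2$, $\ell=\ell_{\mathrm H}$ and $\pi=N(0,m^{-1}I)$. Fix $\beta,m$ with $\mu\le1$, a starting point $\theta_0$, and $\kappa\ge C$. Put $h=\kappa^2/(n\beta)^2$. For all sufficiently large $n$, there are adjacent datasets $D,D'$ and a time $T$ at which the second coordinate of the iterate satisfies

$$\Pr_D(\theta_{T,2}>0)-\Pr_{D'}(\theta_{T,2}>0)\ge\tanh(c\,\kappa\mu).\tag{6}$$

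For the exact posteriors, the left side is at most $\mu/2$. By Pinsker's inequality, (6) gives $\rho_T\ge c\min\{\kappa^2\mu^2,1\}$. Hence the bound on $\kappa$ in Theorem 6 cannot be relaxed to any bound that tends to infinity with $n$.

These results determine the order of the critical step size. We do not know whether the constant 2 is optimal, and we do not determine the exact growth of $\sup_T\rho_T$ for $2\le\kappa^2\lesssim\log n$.

## 4 Coupling arguments

Theorem 6 is a consequence of a statement about Markov chains with Gaussian noise.

**Proposition 11.** Let $0<\eta<1$, $0\le a<4$ and $\mu>0$. Let $F,F':\mathbb R^d\to\mathbb R^d$ be Borel maps that both satisfy

$$|F(z)-F(z')|^2\le(1-\eta)|z-z'|^2+a,\tag{7}$$

and suppose $|F-F'|\le\mu\sqrt{\eta/2}$ everywhere. Let $Q,Q'$ be the laws at time $T$ of the chains $z_{k+1}=F(z_k)+\xi_{k+1}$ and $z_{k+1}=F'(z_k)+\xi_{k+1}$, started from the same law. Then $D_\alpha(Q'\|Q)\le C_a\,\alpha\mu^2$ for all $\alpha>1$ and all $T$.

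Inequality (7) allows nearby points to move apart, and undoing this by deterministic shifts causes the additive term in Proposition 5(c). Reflecting the noise has no privacy cost. Under reflection, the distance is controlled like a Bessel process of dimension $1+a/4$, which hits zero when $a<4$.

In this section constants may depend on $a$. We write $P,P'$ for the two transition operators and put $K=\lceil1/\eta\rceil$, so that $1\le K\eta\le2$. We use the following formula.

**Lemma 12** (Boué and Dupuis [7]; see also [18]). Let $B$ be a standard Brownian motion on $[0,k]$, and let $\Psi$ be a bounded Borel function on path space. Then

$$\log\mathbb E e^{\Psi(B)}=\sup_b\mathbb E\Big[\Psi\Big(B+\int_0^\cdot b\Big)-\frac12\int_0^k|b|^2\Big],$$

where $b$ ranges over progressively measurable processes of finite expected energy. The inequality "$\ge$" holds in any filtration for which $B$ is a Brownian motion.

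Given such a drift $b$, we couple two copies of the chain. For $t\in(j,j+1]$, put

$$Z_t=F(Z_j)+B_t-B_j+\int_j^tb,\qquad Z'_t=F(Z'_j)+B'_t-B'_j+\int_j^t(b+v),$$

and let $r_t=|Z_t-Z_t'|$. Let $e$ be the unit vector along $F(Z_j)-F(Z'_j)$. We use two kinds of step.

- In a *reflection step*, $v=0$ and $\mathrm dB'=(I-2ee^\top)\mathrm dB$ until the paths meet. Then $r_t$ is a Brownian motion of variance 4 per unit time, absorbed at zero.
- In a *shift of size $s$*, $\mathrm dB'=\mathrm dB$ and $v=\min\{s,|F(Z_j)-F(Z_j')|\}\,e$.

After meeting, the paths move together with $v=0$. In all cases $B'$ is a Brownian motion. The *cost* of the coupling is $\frac12\mathbb E\int|v|^2$. Since $b$ cancels in the difference, the estimates below hold uniformly in $b$. For a reflection step, (7) gives

$$\mathbb E[r_{j+1}^2\mid\mathcal F_j]\le(1-\eta)r_j^2+8.\tag{8}$$

**Lemma 13.** There are $\epsilon_0,c_0\in(0,1)$ and $J<\infty$ such that the following hold.

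(a) If $k\ge1$ and $r_0^2\le\epsilon_0k$, then $k$ reflection steps make the paths meet with probability at least $c_0$.

(b) For every $l\ge1$, some coupling has $Z_l=Z_l'$ almost surely and cost at most $J+8r_0^2/l$.

(c) For every $k\ge K$, some coupling has $Z_k=Z_k'$ almost surely and cost at most $Ce^{-c\eta k}(1+\eta r_0^2)$.

The next lemma bounds the effect of changing the map during one block of steps.

**Lemma 14.** Let $w$ be a bounded Borel function with $|w(z)-w(z')|\le A(1+\sqrt\eta\,|z-z'|)$. Then $P'^ke^w\le e^{C\mu A}P^ke^w$ for all $k\le K$.

## 5 Proofs

We prove the upper bounds first and then give the two constructions.

### 5.1 Upper bounds

*Proof of Lemma 13.* (a) Put $S_0=r_0^2+a$ and $S_t=r_t^2+a(t-j)$ on $(j,j+1]$. By (7), $S$ can only jump downwards. Between integer times and before meeting, Itô's formula gives $S^\gamma$ the drift

$$\gamma S^{\gamma-1}\big(4+a-8(1-\gamma)r^2/S\big).$$

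Since $a<4$, we can fix a small $\gamma>0$ and a large $R_0\ge2$ so that this is at most $-c_1S^{\gamma-1}$ whenever $r\ge R_0$, with $c_1>0$.

If $r_0\le R_0$, the first step ends in a meeting with probability bounded below. Otherwise $k\ge4$ and $S_0\le2\epsilon_0k$. Let $\sigma$ be the first time at which $r$ or its right limit is at most $R_0$. Up to $\sigma$, the process

$$S_t^\gamma+c_1\int_0^tS^{\gamma-1}$$

is a non-negative supermartingale. On $\{\sigma>k/2\}$ it reaches $\min\{1,c_1/2\}k^\gamma$: either $S$ reaches $k$, or the integral is large. The maximal inequality gives $\Pr(\sigma>k/2)\le C\epsilon_0^\gamma$, which is at most $1/2$ for small $\epsilon_0$.

After $\sigma$, with probability bounded below, $r$ stays below $R_0+1$ until the next integer time and is zero one step later. Since $k/2+2\le k$, part (a) follows.

(b) We use induction on $l$, with $J=(68+4/\epsilon_0)/c_0$. For $l\le3$, one full shift costs at most $(r_0^2+4)/2$, which suffices.

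For $l\ge4$, put $k=\lfloor l/4\rfloor\ge l/8$ and $\varrho=\sqrt{\epsilon_0k}$. While $r_j>\varrho$, use shifts of size $s=r_0/k+2/\varrho$. Since $\sqrt{r^2+4}\le r+2/r$, each shift gives $r_{j+1}\le(r_j-r_0/k)_+$. This stage lasts at most $k$ steps and costs at most

$$ks^2/2\le8r_0^2/l+4/\epsilon_0.$$

Then reflect until time $2k$. By (a), the paths have met with probability at least $c_0$, and (8) gives $\mathbb Er_{2k}^2\le17k$. If they have not met, apply the induction hypothesis to the remaining $l-2k\ge2k$ steps. The additional expected cost is at most $(1-c_0)J+68$, which closes the induction.

(c) Put $\zeta=c_0/16$, $\Upsilon(r)=\mathbf 1_{r>0}+\zeta\eta r^2$ and $k_1=\lceil32/(\epsilon_0\eta)\rceil$. Under reflection, (8) gives $\mathbb E\,\eta r_{k_1}^2\le\frac12\eta r_0^2+8$.

If $0<\eta r_0^2\le32$, then (a) applies and $\mathbb E\Upsilon(r_{k_1})\le(1-c_0/2)\Upsilon(r_0)$. If $\eta r_0^2>32$, then

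$$\mathbb E\Upsilon(r_{k_1})\le1+\tfrac34\zeta\eta r_0^2\le\frac{1+24\zeta}{1+32\zeta}\,\Upsilon(r_0).$$

A shorter block increases $\mathbb E\Upsilon$ by a factor of at most 2. Thus $\mathbb E\Upsilon(r_j)\le Ce^{-c\eta j}\Upsilon(r_0)$ for all $j$.

Now reflect for $k-K$ steps, and apply (b) with $l=K$ if the paths have not met. The cost is at most $C\,\mathbb E\Upsilon(r_{k-K})$. ∎

*Proof of Lemma 14.* By composition of Gaussian steps, the $k$-step laws from a common point have Rényi divergence at most $\alpha k\eta\mu^2/4\le\alpha\mu^2/2$. Hölder's inequality gives, for $f>0$ and $p>1$,

$$\log P'^kf\le\frac1p\log P^kf^p+\frac{\mu^2}{2(p-1)}.\tag{9}$$

Fix a starting point $z$ and put $\Lambda(\lambda)=\log P^ke^{\lambda w}(z)-\lambda P^kw(z)$. Compare the chain driven by $B+\int b$ with the chain driven by $B$, both started at $z$. Their distances satisfy

$$r_{j+1}\le\sqrt{r_j^2+4}+\int_j^{j+1}|b|.$$

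By induction and the triangle inequality, $r_k\le2\sqrt k+\int_0^k|b|$. Hence $\sqrt\eta\,r_k\le\sqrt2(2+\|b\|_{L^2})$, and Lemma 12 gives

$$\Lambda(\lambda)\le\sup_{s\ge0}\big\{|\lambda|A(4+\sqrt2s)-s^2/2\big\}=4|\lambda|A+\lambda^2A^2 .$$

It follows that $\Lambda(\lambda)\le C\lambda^2A^2$ for all $\lambda$. This is immediate for $|\lambda|A\ge1/2$. For smaller $\lambda$, use $e^s\le1+s+s^2e^{|s|}$, the centering, and the bound at $\lambda=\pm1/A$.

Since $\Lambda$ is convex and non-negative, $(\Lambda(p)/p)'\le\Lambda(2p)/p^2\le CA^2$. Now (9) yields

$$\log P'^ke^w(z)-\log P^ke^w(z)\le CA^2(p-1)+\frac{\mu^2}{2(p-1)} .$$

Take $p-1=\mu/A$. ∎

*Proof of Proposition 11.* Fix $t>0$ and a Borel function $f$ with $e^{-t}\le f\le1$. For $k\ge K$ and starting points $z,z'$, let $\mathcal C$ be the cost bound in Lemma 13(c).

Apply Lemma 12 to $\log f(Z_k)$, and apply its inequality "$\ge$" to $p\log f(Z_k')$ with the drift $b+v$. The terminal terms cancel because $Z_k=Z_k'$. Since $|b+v|^2\le p|b|^2+\frac p{p-1}|v|^2$, we obtain

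$$\log P^kf(z)\le\frac1p\log P^kf^p(z')+\frac{\mathcal C}{p-1}\le\log P^kf(z')+(p-1)t+\frac{\mathcal C}{p-1}.\tag{10}$$

The second inequality uses $f^p\le f$ and $\log P^kf\ge-t$. Optimizing over $p$ bounds the difference of logarithms by $2\sqrt{t\mathcal C}$.

Therefore $w_j:=\log P^{jK}f$ satisfies the hypothesis of Lemma 14 with $A=C\sqrt t\,e^{-cj}$ for every $j\ge1$. We conclude that

$$P'^ke^{w_j}\le\exp\big(C\mu\sqrt t\,e^{-cj}\big)\,P^ke^{w_j}\qquad(k\le K).\tag{11}$$

The same holds for $j=0$, by optimizing (9) as in (10).

Split $T$ into blocks of length $K$, counted backwards from the end, and one shorter block. Apply (11) to each block. The exponents are summable, so $P'^Tf\le e^{C\mu\sqrt t}P^Tf$. Integrating over the initial law gives

$$\mathbb E_{Q'}f\le e^{C\mu\sqrt t}\,\mathbb E_Qf\qquad\text{whenever }e^{-t}\le f\le1.\tag{12}$$

It remains to convert (12) into a Rényi bound. For $T\ge1$ both laws have positive densities. Let $X=\log(\mathrm dQ'/\mathrm dQ)$, $s>0$ and $\omega=Q(X>s)$. If $\omega>0$, take $f=(\omega+\mathbf 1_{X>s})/2$. Then $\mathbb E_Qf=\omega$ and $\mathbb E_{Q'}f\ge\omega e^{s/2}$, so (12) gives $s/2\le C\mu\sqrt{\log(2/\omega)}$. Together with the symmetric statement, this shows

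$$Q(X>s)\le2e^{-cs^2/\mu^2},\qquad Q'(X<-s)\le2e^{-cs^2/\mu^2}.$$

Since $\mathbb E_QX\le0$,

$$\mathbb E_Qe^{\alpha X}-1\le\frac{\alpha^2}2\Big(\mathbb E_Q[X_+^2e^{\alpha X_+}]+\mathbb E_{Q'}[X_-^2e^{X_-}]\Big)\le C\alpha^2\mu^2e^{C\alpha^2\mu^2}.$$

Thus $\log\mathbb E_Qe^{\alpha X}\le2C\alpha^2\mu^2$. This proves the proposition for $\alpha\ge2$, and monotonicity of $D_\alpha$ covers $1<\alpha<2$. ∎

*Proof of Theorem 6.* Fix $\theta,\theta'$ and put $u=\theta-\theta'$. Let $p$ be the difference of the gradients of $-\log\pi$ at these points, and let $G$ be the difference of the values of $\beta\sum_ig(\cdot,x_i)$. Then

$$\langle p,u\rangle\ge\max\{m|u|^2,\,|p|^2/M\},\qquad\langle G,u\rangle\ge0,\qquad|G|\le2n\beta L.$$

Using $|p+G|^2\le|p|^2/(hM)+|G|^2/(1-hM)$, we get

$$|u-hp-hG|^2\le(1-hm)|u|^2+\frac{4h^2(n\beta L)^2}{1-hM}.$$

In the coordinates $z=\theta/\sqrt{2h}$, this is (7) with $a=2\kappa^2/(1-hM)$. Condition (4) gives $a\le2q<4$. Changing one record changes the rescaled map by at most $\beta L\sqrt{2h}=\mu\sqrt{\eta/2}$. Proposition 11 proves the theorem, and Corollary 7 follows from the conversion in Section 2.1. ∎

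*Proof of Corollary 8.* Consider the rescaled chain before projection. Its map first projects and then takes the subgradient step. It sends points at distance $r$ to points at squared distance at most

$$\min\Big\{r^2,\frac{\Delta^2}{2h}\Big\}+2q\le(1-\eta)r^2+\frac{\eta\Delta^2}{2h}+2q$$

for any $\eta\in(0,1)$. Apply Proposition 11 with $\eta=\min\{1/2,\,2h(2-q)/\Delta^2\}$, $a=2+q$ and $\mu^2=4\beta^2L^2h/\eta$. The final projection is post-processing. ∎

*Calculation for Proposition 5(c).* Here (7) holds with $a=4\kappa^2$. With common noise, the chains on adjacent datasets stay within distance $\sqrt{a/\eta}+2\mu/\sqrt\eta$. When $j\le K$ steps remain, keep their distance below $\sqrt{aj}+2\mu\sqrt\eta\,j$. This requires shifts of size at most $2\sqrt{a/j}+3\mu\sqrt\eta$. Their squares sum to at most $C(a\log(2K)+\mu^2)$, and Gaussian composition gives the bound.

### 5.2 Lower bounds

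For the Gaussian prior, the rescaled chain is

$$z_{k+1}=(1-\eta)z_k-\nabla W_D(z_k)+\xi_{k+1},\qquad W_D(z)=\frac\beta2\sum_i\ell(\sqrt{2h}\,z,x_i).\tag{13}$$

Up to an additive constant, one record can contribute to $W_D$ any convex function that is bounded below and $\nu$-Lipschitz, where $\nu=\kappa/(\sqrt2n)=\mu\sqrt{\eta/8}$.

*Proof of Theorem 9.* One coordinate $y$ is biased by the differing record. A block $u$ of $O(\log n)$ coordinates counts noisy readings of the sign of $y$. The remaining coordinates are unused.

**The code.** Put $R=\kappa/12$. Choose unit vectors $e_*$ and $e_s,e_s'$ for integers $|s|\le n^2$, with pairwise inner products at most $0.01$ in absolute value. Random sign vectors provide these in dimension $O(\log n)$. Add a unit vector $e$ orthogonal to all of them.

The states are $*$, the integers $s$, and the pairs $(s,\sigma)$ with $\sigma=\pm1$. Their codewords are

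$$\chi_*=Re_*,\qquad\chi_s=Re_s,\qquad\chi_{s,\sigma}=R(e_s'+\sigma e/2).$$

Let $\lambda=R\sqrt\eta/2$. For $|s|<n^2$, we use the following edges $i\to j$ with slopes $\lambda_{ij}$:

- $*\to0$, with slope $0$;
- $s\to(s,\sigma)$, with slope $\sigma\lambda$;
- $(s,\sigma)\to s+\sigma$, with slope $-(1-\eta)\sigma\lambda$.

To each edge attach the affine function

$$A_{ij}(u,y)=\langle\tfrac12\chi_i-\chi_j,\,u-\chi_i\rangle+\lambda_{ij}y .$$

It vanishes at $(\chi_i,0)$. At any other codeword $\chi_l$,

$$A_{ij}(\chi_l,0)=\tfrac12\langle\chi_i,\chi_l\rangle-\tfrac12|\chi_i|^2-\langle\chi_j,\chi_l\rangle+\langle\chi_j,\chi_i\rangle\le-R^2/5.\tag{14}$$

Indeed, in units of $R^2$, the four terms are at most $0.375,\,-0.625,\,0.01,\,0.01$ if $i$ is a pair, and at most $0.005,\,-0.5,\,0.26,\,0.01$ otherwise.

If $|u-\chi_l|\le R/100$ and $\sqrt\eta|y|\le R/10$, every $A_{ij}$ is within $0.07R^2$ of its value at $(\chi_l,0)$. By (14), the largest one then belongs to an edge leaving $l$.

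**The datasets.** Translate the first block so that $z=0$ corresponds to $u=\chi_*$. Let $H$ be the radial function equal to $\frac12(\frac12-\eta)|u|^2$ for $|u|\le2R$ and continued linearly in $|u|$. Define

$$W(u,y)=H(u)+\eta\langle\chi_*,u\rangle+\max_{i\to j}A_{ij}(u,y).$$

This function is convex and $4R$-Lipschitz, and $4R\le(n-1)\nu$. Each of the first $n-1$ records contributes $W/(n-1)$. The last contributes $-\nu y$ in $D$ and $\nu y$ in $D'$. We truncate these functions from below at a level too low to matter in the region considered next.

**The dynamics.** Using the noise of the two blocks, define

$$\Xi_{k+1}=\tfrac12\Xi_k+\xi^u_{k+1},\qquad\bar y_{k+1}=(1-\eta)\bar y_k\pm\nu+\xi^y_{k+1},\qquad \Xi_0=0,\quad\bar y_0=0,$$

with the plus sign for $D$. The covariance of $\Xi_k$ is at most $\frac43I$. The variable $\sqrt\eta\,\bar y_k$ has variance at most 1 and mean $\pm\frac\mu{\sqrt8}(1-(1-\eta)^k)$. Since $\kappa^2\ge C\log n$, with probability at least $1-e^{-c\kappa^2}$,

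$$|\Xi_k|\le R/100\quad\text{and}\quad\sqrt\eta\,|\bar y_k|\le R/20\qquad\text{for all }k\le n^2.$$

On this event, induction shows that $u_k$ equals a codeword plus $\Xi_k$, and that the states follow the edges. Indeed, if the edge $i\to j$ is active, (13) gives

$$u_{k+1}=\chi_j+\tfrac12(u_k-\chi_i)+\xi^u_{k+1}.$$

At odd times the state is an integer and $y_k=\bar y_k$. Comparing the two outgoing edges shows that the selected sign is

$$\sigma_k=\operatorname{sgn}\big(\sqrt\eta\,\bar y_k-\langle e,\Xi_k\rangle\big),$$

almost surely without ties. Then $y_{k+1}=\bar y_{k+1}-\sigma_k\lambda$, which is in the permitted range because $\sqrt\eta\lambda\le R/20$. The next edge cancels this displacement exactly, so $y_{k+2}=\bar y_{k+2}$.

The codeword nearest to $u_T$ therefore determines $S=\sum_{k<T,\ k\text{ odd}}\sigma_k$. Let $E$ be the set of iterates whose decoded count is positive.

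**The test.** We bound $S$, defined by the displayed formula for $\sigma_k$, without conditioning. We may assume $\mu^2\eta T\ge4$, since otherwise (5) is trivial. Under $D$, every $\sigma_k$ has non-negative mean, and the mean is at least $c\mu$ when $k\ge1/\eta$. Hence $\mathbb ES\ge c\mu T$.

Given the whole sequence $\bar y$ and the past of $\Xi$, the conditional mean of $\sigma_k$ is

$$\bar\sigma_k=2\Phi\big(\sqrt\eta\,\bar y_k-\tfrac12\langle e,\Xi_{k-1}\rangle\big)-1 .$$

Azuma's inequality controls $\sum(\sigma_k-\bar\sigma_k)$ at scale $\sqrt T$. The maps from the noise to the sequences $(\bar y_k)$ and $(\Xi_k)$ have Lipschitz constants at most $1/\eta$ and $2$. So $\sum\bar\sigma_k$ is a $C\sqrt{T/\eta}$-Lipschitz function of the noise. Gaussian concentration now gives

$$\Pr_D(S\le0)\le Ce^{-c\mu^2\eta T}.$$

The case of $D'$ is symmetric. Since $\mu^2\eta T=4\kappa^2T/n^2\le4\kappa^2$, we obtain (5). The bound on $\rho_T$ follows by applying data processing for the Kullback–Leibler divergence to $\mathbf 1_E$. ∎

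*Proof of Theorem 10.* Put $R=\kappa/400$. For $\theta=(\theta^{(1)},\theta^{(2)})$, use the coordinates

$$u=(\theta^{(1)}-2)/\sqrt{2h},\qquad Y=\sqrt{m/2}\;\theta^{(2)} .$$

The fast coordinate $u$ will either rest or oscillate, depending on the sign of the slow coordinate $Y$. Its average force on $Y$ will create a double well.

**The potential.** Let $H'(u)$ be $u$ clipped to $[-30R,30R]$. For a number $\tau$ chosen below, define the convex function

$$W(u,Y)=H(u)+8R(-4R-u)_++4R\big(u-R+\tfrac Y5\big)_++16R\big(u-7R-\tfrac Y{10}\big)_++\big(\tfrac R5-\tau\big)Y.\tag{15}$$

We first realize (15) with hinge losses. For fixed $u_*$ and $s$, the record $x=(1,-s\sqrt\eta)/(2+\sqrt{2h}\,u_*)$ contributes to (13) the function

$$(1+O(1/n))\,\frac{\kappa}{\sqrt8\,n}\,(u_*+sY-u)_+ .$$

The record $x=-(1,-s\sqrt\eta)/2$ contributes $\frac{\kappa}{\sqrt8n}(u-sY)$ plus a constant, on any bounded set of $(u,Y)$ once $n$ is large.

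Up to a constant, $H(u)=\int_{-30R}^{30R}(u_*-u)_+\,\mathrm du_*+30Ru$. Also $t_+=(-t)_++t$. Thus $W$ is a positive mixture of these two types of function, with the last term of (15) absorbed in a slope $s$. The total weight is $138R<\kappa/\sqrt8$.

Discretize the integral and pad with zero records. This gives $n-1$ records whose total contribution $W_n$ has uniformly bounded subgradients in $(u,Y)$. They converge to $\nabla W$ locally uniformly away from the three lines on which $W$ has a kink. For bounded $Y$ and large $|u|$, we also have $\operatorname{sgn}(u)\,\partial_uW_n\ge R$, uniformly in large $n$.

The last record is $(0,1)$ in $D$ and $(0,-1)$ in $D'$. It contributes $f_\pm(Y)=\frac\beta2(1\mp\theta^{(2)})_+$, and $|f_\pm'|\le1$. The chain becomes

$$\begin{aligned}u_{k+1}&=(1-\eta)u_k-m\sqrt{2h}-\partial_uW_n(u_k,Y_k)+\xi^u_{k+1},\\ Y_{k+1}&=Y_k-\eta\big(Y_k+\partial_YW_n(u_k,Y_k)+f_\pm'(Y_k)\big)+\sqrt\eta\,\xi^Y_{k+1}.\end{aligned}\tag{16}$$

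**Averaging.** For fixed $Y$, the *frozen chain* $u\mapsto u-\partial_uW(u,Y)+\xi$ has a positive transition density and drifts inward outside a compact set. It is ergodic, with a unique invariant law $\nu_Y$. Put

$$G(Y)=\tau+\int\partial_YW(u,Y)\,\nu_Y(\mathrm du).$$

This function does not depend on $\tau$, and $|G|\le7R/5$. We claim that, as $n\to\infty$, the process $Y_{\lfloor t/\eta\rfloor}$ converges in law on bounded time intervals to the solution of

$$\mathrm dY=-\big(Y+G(Y)-\tau+f'_\pm(Y)\big)\mathrm dt+\mathrm dB.\tag{17}$$

We use the occupation measure argument of Kurtz [16]. Fix a time interval $[0,t_0]$. Since $\partial_YW_n$ is bounded, the slow paths are tight jointly with their driving noise, and their limits are continuous. While $Y_k$ stays in a fixed bounded set,

$$\mathbb E[u_{k+1}^2\mid\mathcal F_k]\le u_k^2-R|u_k|+C',$$

where $C'$ does not depend on $n$. Moreover $\eta u_0^2$ is bounded. Summing up to the exit time shows that $\eta\sum_{k<t_0/\eta}|u_k|$ is bounded in probability. Hence the measures $\eta\sum_{k<t_0/\eta}\delta_{(k\eta,u_k)}$ are tight. Take a joint subsequential limit, and write the limiting measure as $\mathrm dt\,\Gamma_t(\mathrm du)$.

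For a continuous compactly supported $\phi$, the sum

$$\eta\sum_{k<t/\eta}\big(\phi(u_k)-\mathbb E[\phi(u_{k+1})\mid\mathcal F_k]\big)\tag{18}$$

is a telescoping term of size $O(\eta)$ plus a martingale of variance $O(\eta)$. It therefore tends to zero. The conditional density of $u_{k+1}$ is bounded, so $\Gamma_t$ has a bounded density for almost every $t$. The kinks of $W$ thus carry no mass, and we may pass to the limit in (18). This shows that $\Gamma_t$ is invariant for the frozen chain at $Y_t$, that is, $\Gamma_t=\nu_{Y_t}$.

The limit $Y$ is a Brownian motion plus an absolutely continuous drift, so it spends no time at the kink of $f_\pm$. Passing to the limit in (16) gives (17). By Girsanov's theorem its solution is unique in law, which proves the claim.

**The average force.** From now on, $o(\cdot)$ refers to $R\to\infty$, uniformly in the other parameters. Let $|Y|\le5R/2$. On $|u|\le30R$, the frozen chain acts as follows.

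| Region | Range of $u$ | Next value before noise | $\partial_YW+\tau$ |
|---|---|---|---|
| 1 | $u<-4R$ | $8R$ | $R/5$ |
| 2 | $-4R<u<R-Y/5$ | $0$ | $R/5$ |
| 3 | $R-Y/5<u<7R+Y/10$ | $-4R$ | $R$ |
| 4 | $u>7R+Y/10$ | $-20R$ | $-3R/5$ |

The excess $V=(|u|-30R)_+$ satisfies $V_{k+1}\le(V_k+|\xi_{k+1}|-10R)_+$. Therefore

$$\nu_Y(|u|>30R)\le\sum_{j\ge1}\Pr\big(|\xi_1|+\dots+|\xi_j|>10Rj\big)\le\sum_{j\ge1}2^je^{-50R^2j}.$$

Let $p_1,\dots,p_4$ be the stationary masses of the regions, and put $\gamma_1=\bar\Phi(R-Y/10)$ and $\gamma_2=\bar\Phi(R-Y/5)$. Discarding noise larger than $4R$, stationarity gives the following equations, each with error $O(e^{-8R^2})$:

$$p_2=(1-\gamma_2)p_2+\tfrac12p_3,\qquad p_3=\gamma_1p_1+\gamma_2p_2,\qquad p_4=(1-\gamma_1)p_1.$$

For large $R$, both $\gamma_i$ lie in $[e^{-2R^2},e^{-R^2/8}]$. Hence

$$p_3=o(1),\qquad p_4=p_1+o(1),\qquad\gamma_1p_1=\gamma_2p_2+O(e^{-8R^2}).$$

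Recall that $\bar\Phi(s+t)\le e^{-st}\bar\Phi(s)$ for $s,t\ge0$. If $Y\ge10$, then $\gamma_1/\gamma_2\le e^{-R/2}$, so $p_1$ and $p_4$ tend to $1/2$. If $Y\le-10$, then $\gamma_2/\gamma_1\le e^{-R}$, so $p_2$ tends to 1. The last column of the table now gives

$$G(Y)=-\tfrac R5\operatorname{sgn}Y+o(R)\qquad(10\le|Y|\le5R/2).\tag{19}$$

**The stationary laws.** Define

$$\Pi_\tau(Y)\propto\exp\Big(-Y^2-2\int_0^YG+2\tau Y-f_+(Y)-f_-(Y)\Big),\qquad f=f_--f_+ .$$

The diffusion (17) is ergodic, with invariant density $\Pi^\pm\propto e^{\pm f}\Pi_\tau$. By (19), up to an additive constant,

$$\log\Pi_\tau(Y)=-(|Y|-R/5)^2+2\tau Y+o(R^2)\qquad(|Y|\le5R/2).$$

Beyond this range, $\log\Pi_\tau$ decreases outward at rate at least $R$ if $|\tau|\le R/10$.

The mass $\Pi_\tau(Y>0)$ is continuous and increasing in $\tau$. For every small fixed $\epsilon>0$, it tends to 1 at $\tau=\epsilon R$ and to 0 at $\tau=-\epsilon R$. Choose $\tau$ so that this mass equals $1/2$. Then $\tau=o(R)$, and consequently $\Pi_\tau(|Y|\le R/10)\to0$. For large $R$, the conditional mean of $|Y|$ on either half-line is thus at least $R/20$.

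Finally, $f(Y)\operatorname{sgn}Y\ge\mu|Y|/\sqrt8$. Jensen's inequality gives

$$\frac{\Pi^+(Y>0)}{\Pi^+(Y<0)}=\frac{\mathbb E_{\Pi_\tau}[e^{f}\mid Y>0]}{\mathbb E_{\Pi_\tau}[e^{f}\mid Y<0]}\ge e^{\vartheta},\qquad\vartheta=\frac{\mu R}{20\sqrt8}.$$

Likewise, the same ratio for $\Pi^-$ is at most $e^{-\vartheta}$. Hence $\Pi^+(Y>0)-\Pi^-(Y>0)\ge\tanh(\vartheta/2)$.

Choose $t_0$ so large that the corresponding difference for (17) at time $t_0$ exceeds $\tanh(\vartheta/4)$. By the averaging limit, (6) holds at $T=\lfloor t_0/\eta\rfloor$ for all large $n$. ∎
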